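# Clarke critical values of compositions of smooth and tame Lipschitz maps

Claude

*Autonomous unpublished manuscript*

**Abstract** Bolte, Daniilidis, Lewis and Shiota proved that a subanalytic locally Lipschitz function is constant on each connected component of its Clarke critical set. We extend this theorem to finite compositions $F:\mathbb R^n\to\mathbb R^m$ of arbitrary $C^s$ maps, $s\ge1$, and tame Lipschitz maps. The tame maps may be subanalytic, or definable in any one expansion of the real field that does not define the integers. For $0\le\nu<\min\{m,n\}$, the Clarke critical values of rank at most $\nu$ attained on a compact set have upper Minkowski dimension at most $q=\nu+(n-\nu)/s$. If $s$ is an integer, their $q$-dimensional Hausdorff measure is zero. These are the exponents of the smooth theory, whatever the number of factors and the intermediate dimensions. We also obtain a Yomdin-type estimate for near-critical values. The results fail in every structure that defines the integers.

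**Key words** Clarke Jacobian, Morse–Sard theorem, near-critical value, metric entropy, subanalytic map, expansion of the real field.

**AMS Subject Classification** *Primary* 49J52; *Secondary* 58K05, 28A78, 03C64

## 1 Introduction

The theorems of Morse [20] and Sard [21] have two classical refinements. For a $C^s$ map on $\mathbb R^n$, consider the image of the points where the rank is at most $\nu<n$, and put

$$q=\nu+\frac{n-\nu}{s}.\tag{1}$$

Federer [10, 3.4.3] shows, for integer $s$, that this image is null for the Hausdorff measure $\mathcal H^q$. Yomdin [25] bounds its Minkowski dimension by $q$ on compact parts of the domain, and also estimates the near-critical values; see [26] for further developments.

For Lipschitz functions and Clarke critical points, the Sard property needs an additional hypothesis. One such hypothesis is tameness. Bolte–Daniilidis–Lewis–Shiota [3, Theorem 7] prove that a subanalytic locally Lipschitz function is constant on each connected component of its Clarke critical set. They later treat lower semicontinuous stratifiable functions [4], and Ioffe [17] treats tame set-valued maps. Beyond o-minimality, Fornasiero [11, Theorem 1.14] obtains a Sard theorem for $C^1$ maps definable in a structure that does not define $\mathbb Z$.

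Another hypothesis is that the function is assembled from smooth pieces. Barbet–Dambrine–Daniilidis [1] and Barbet–Dambrine–Daniilidis–Rifford [2] prove Sard theorems for Lipschitz selections of sufficiently smooth maps. Traoré [23] has recently applied this approach to piecewise smooth functions that admit no Whitney stratification.

This note allows smooth and tame operations to be mixed freely. Fix an expansion $\mathcal R$ of the real field that does not define $\mathbb Z$, and consider maps that can be written locally as

$$F=F_L\circ\dots\circ F_1,\tag{2}$$

where each layer $F_j$ is either of class $C^s$, or Lipschitz and definable in $\mathcal R$. The smooth layers are arbitrary, so $F$ need be neither definable nor stratifiable. Nor need it be a selection of finitely many smooth maps: an example is the largest eigenvalue of a $C^s$ field of symmetric matrices.

Let $Z_\nu$, for $0\le\nu<\min\{m,n\}$, be the set of points where the Clarke Jacobian of $F:\mathbb R^n\to\mathbb R^m$ contains a matrix of rank at most $\nu$. The main result (Theorem 14) states that

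$$\overline{\dim}_M F(Z_\nu\cap K)\le q\quad\text{for compact }K,\qquad \mathcal H^q(F(Z_\nu))=0\quad\text{for integer }s.$$

In particular, a real-valued function (2) whose smooth layers are $C^n$ is constant on each connected component of its Clarke critical set. The theorem of [3] is the case of a single subanalytic layer. The Morse–Sard theorem for continuous selections of finitely many real $C^n$ functions also follows. Theorem 12 gives the corresponding estimate for near-critical values. It loses an arbitrarily small power in general, and nothing when $\mathcal R$ is o-minimal.

To our knowledge the covering estimates are new even for semialgebraic layers. For o-minimal $\mathcal R$, the measure statement can also be approached by stratifying the layers and using the smooth theorem on countably many submanifolds. That route gives no control of covering numbers, and it is unavailable when $\mathcal R$ defines a Cantor set.

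Following Yomdin, we replace the smooth layers by Taylor polynomials on small cubes. The difficulty is that an arbitrarily small change in an inner layer can change the Jacobian of the next layer by a fixed amount. Critical points of $F$ therefore need not be near-critical for the approximation. We keep the Taylor errors as additional variables and show that they control the critical values linearly. The measure statement needs a further argument, which finds in every small cube a subcube of fixed relative size on which no power is lost.

The last section shows that the hypothesis on $\mathcal R$ is necessary, and that the dimension bound needs the tame layers themselves to be Lipschitz.

## 2 Preliminaries

We refer to [6] for nonsmooth analysis and to [9, 15] for definability. Throughout Sections 2 and 3 we assume:

*$\mathcal R$ is an expansion of $(\mathbb R,+,\cdot)$ that does not define $\mathbb Z$, and $s\ge1$ is a real number.*

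"Definable" means definable in $\mathcal R$ with parameters. For noninteger $s$, the class $C^s$ consists of the $C^{\lfloor s\rfloor}$ maps whose highest derivatives are locally Hölder of exponent $s-\lfloor s\rfloor$. Cubes are closed, nondegenerate and parallel to the axes. We write $\mathcal N(E,\delta)$ for the least number of closed balls of radius $\delta$ that cover $E$, so that

$$\overline{\dim}_ME=\limsup_{\delta\to0}\frac{\log\mathcal N(E,\delta)}{\log(1/\delta)}.$$

The singular values of an $m\times n$ matrix $J$ are $\sigma_1(J)\ge\dots\ge\sigma_m(J)$, padded with zeros if $m>n$. The constant $C$ may change from line to line.

**Definition 1 (critical and near-critical points)** Let $U\subset\mathbb R^n$ be open and $F:U\to\mathbb R^m$ locally Lipschitz. The *Clarke Jacobian* $\partial^\circ F(x)$ is the convex hull of the limits of $DF(x_i)$, where $x_i\to x$ through points of differentiability. Following Goldstein [14], when the closed ball $B(x,\delta)$ lies in $U$ we put

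$$\partial_\delta F(x)=\operatorname{co}\bigcup_{|z-x|\le\delta}\partial^\circ F(z).$$

For an integer $\nu\ge0$ and $\lambda\in[0,\infty)^m$, set

$$Z_\nu=\{x:\operatorname{rank}J\le\nu\text{ for some }J\in\partial^\circ F(x)\},$$

$$Z(\lambda,\delta)=\{x:\text{some }J\in\partial_\delta F(x)\text{ satisfies }\sigma_i(J)\le\lambda_i\text{ for all }i\}.$$

For $m=1$, the set $Z_0$ is the Clarke critical set studied in [3].

**Definition 2 (composite map)** A map $F:U\to\mathbb R^m$ is a *$C^s$-composite* if near each point of $U$ it has the form (2), where each $F_j$ is a map between open subsets of Euclidean spaces and is either of class $C^s$, or definable and Lipschitz.

**Remark 1** (a) Every o-minimal structure satisfies the standing assumption. So do $(\mathbb R,+,\cdot,2^{\mathbb Z})$, by [8], and the expansion of the real field by a suitable Cantor set, by [13].

(b) A subanalytic locally Lipschitz map is locally definable in the o-minimal structure $\mathbb R_{\rm an}$. It is therefore a $C^s$-composite for every $s$.

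(c) Adjoining identity coordinates to the layers shows that a pair of $C^s$-composites is a $C^s$-composite. Hence the class is closed under sums, products, norms, and finite maxima and minima.

We use the following known inclusion; see [16] or [22, Proposition 5.25] for two factors, and argue by induction.

**Proposition 3 (Jacobian of a composition)** *If the maps in (2) are locally Lipschitz and $x_{j+1}=F_j(x_j)$, then*

$$\partial^\circ F(x_1)\subset\operatorname{co}\{J_L\cdots J_1:\ J_j\in\partial^\circ F_j(x_j)\}.$$

A set is $D_\Sigma$ if it is a coordinate projection of a closed definable set. Semialgebraic sets and locally closed definable sets are $D_\Sigma$. The class is stable under finite unions, intersections and products, and under images and preimages by continuous definable maps with $D_\Sigma$ domain [15, Section 2]. A family $(A_p)$ with a finite-dimensional parameter is a *$D_\Sigma$ family* if $\{(p,x):x\in A_p\}$ is $D_\Sigma$.

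**Theorem 4 (two facts on definability)**

(i) (A consequence of [15, Theorem A]; see also [11, Theorem 1.10].) *A $D_\Sigma$ subset of $\mathbb R^n$ with empty interior is nowhere dense and Lebesgue null.*

(ii) ([18]; see [15, Section 2].) *If $X\subset\mathbb R^N$ is closed, then $(\mathbb R,+,\cdot,X)$ is o-minimal or defines an infinite closed discrete subset of $\mathbb R$.*

The next lemma is also known (compare [11, Theorem 1.14]). We include a short proof.

**Lemma 5 (generic regularity)** *Let $g$ be a definable function on a cube.*

(i) *If $g$ is lower or upper semicontinuous, with values in $[-\infty,\infty]$, then it is continuous on a subcube.*

(ii) *If $g$ is real-valued and continuous, then it is $C^2$ on a subcube.*

**Proof.** (i) After a semialgebraic change of the target, $g$ is bounded. Its discontinuity set is meager, and is the projection of the closed set $\{(x,\rho):\rho\ge1,\ \operatorname{osc}g(x)\ge1/\rho\}$. By Theorem 4(i) it is nowhere dense.

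(ii) It suffices to find, for a coordinate vector $e$, a subcube on which $\partial_eg$ exists and is continuous, since this step can be repeated. Let $g^+(x)$ and $g^-(x)$ be the upper and lower limits of $(g(z+he)-g(z))/h$ as $z\to x$ and $h\to0$. By (i), we may assume that both are continuous. If they coincide, their common value cannot be identically $+\infty$ or $-\infty$. It is then finite on a subcube, and we are done.

Otherwise $g^-<\beta<g^+$ on a subcube, for some real $\beta$. Put $\tilde g=g-\beta\langle e,\cdot\rangle$ and consider the lines parallel to $e$ through this subcube. For each rational subinterval of the corresponding edge, the lines on which $\tilde g$ has a positive increment inside that interval form an open dense set. The same holds for negative increments. By Baire's theorem, on some line $\tilde g$ is monotone on no interval.

The local minimizers of this restriction are dense, so its local minimum values are dense in a nontrivial interval. But these values form a countable $D_\Sigma$ set, contrary to Theorem 4(i). $\square$

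The following lemma takes the place of the path perturbation lemma of [3]. What matters is that the cube and the derivative bound are independent of $\varepsilon$.

**Lemma 6 (uniform sections)** *Let $A_{\varepsilon,p}\subset\mathbb R^n\times[-1,1]^N$ be a $D_\Sigma$ family. Suppose that for each $\varepsilon\in(0,1)$ there is $p$ such that every point of $[0,1]^n$ is at distance less than $\varepsilon$ from the projection of $A_{\varepsilon,p}$ to $\mathbb R^n$.*

*Then there are a cube $Q\subset[0,1]^n$ and a constant $C$ such that, for a sequence of values $\varepsilon\to0$, some $A_{\varepsilon,p}$ contains the graph of a $C^1$ map $\varphi:Q\to\mathbb R^N$ with $\|D\varphi\|\le C$.*

**Proof.** Write the family as the projection of a closed definable set $X$ of tuples $(\varepsilon,p,x,y,z)$. Let $K(\varepsilon,\rho,p)$ be the compact set of pairs $(x,y)$ that come from such a tuple with $|(x,y,z)|\le\rho$.

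For fixed $\varepsilon$, consider the pairs $(\rho,p)$ such that $|p|\le\rho$ and every point of $[0,1]^n$ is at distance at most $\varepsilon$ from the projection of $K(\varepsilon,\rho,p)$. They form a closed set, which is nonempty by compactness of $[0,1]^n$. Since $|p|\le\rho$, this set has a lexicographically least element. Let $K_\varepsilon$ be the corresponding compact set and $T_\varepsilon$ its projection to $\mathbb R^n$. For $x\in T_\varepsilon$, let $\varphi_\varepsilon(x)$ be the lexicographically least $y$ with $(x,y)\in K_\varepsilon$.

Let $\Omega_\varepsilon$ be the set of interior points of $T_\varepsilon$ near which $\varphi_\varepsilon$ is $C^2$ and each $\partial_i^2\varphi_\varepsilon^j$ has a constant sign in $\{-,0,+\}$. The set $B_\varepsilon=T_\varepsilon\setminus\Omega_\varepsilon$ is compact, and we claim that it is nowhere dense.

On any cube in $T_\varepsilon$, the first component of $\varphi_\varepsilon$ is lower semicontinuous, hence continuous on a subcube. On that subcube the second component is lower semicontinuous, and we continue in the same way. Lemma 5(ii) then gives a subcube on which $\varphi_\varepsilon$ is $C^2$, and a last shrinking fixes the signs. This proves the claim.

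The family $(B_\varepsilon)$ is definable in $\mathcal R_0=(\mathbb R,+,\cdot,X)$. We next find a cube $Q_1\subset[0,1]^n$ that misses $B_\varepsilon$ for a sequence $\varepsilon\to0$. By Theorem 4(ii) there are two cases.

- If $\mathcal R_0$ is o-minimal, the set $\{(\varepsilon,x):0<\varepsilon<1,\ x\in B_\varepsilon\}$ has dimension at most $n$. Its frontier has dimension less than $n$, so its closure misses some $\{0\}\times Q_1$.
- Otherwise there is an unbounded closed discrete definable set $D\subset(1,\infty)$. The union $\bigcup_{d\in D}B_{1/d}$ is meager and $D_\Sigma$, hence nowhere dense, and so it misses some $Q_1$.

For small $\varepsilon$ in this sequence, $Q_1\cap T_\varepsilon=Q_1\cap\Omega_\varepsilon$ is nonempty, closed and open in $Q_1$. Thus $Q_1\subset\Omega_\varepsilon$. Each component of $\varphi_\varepsilon$ is bounded by $1$ and is convex or concave along each coordinate direction in $Q_1$. If $Q_1$ has side $h$, the partial derivatives are therefore bounded by $8/h$ on the concentric cube $Q$ of side $h/2$. $\square$

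## 3 A Sard theorem for composite maps

We first study families in which one coordinate can move only as fast as the others.

**Definition 7 (controlled family)** A $D_\Sigma$ family $A_p\subset\mathbb R\times\mathbb R^N$ is *controlled* if there is a constant $\kappa$, independent of $p$, such that every $C^1$ curve $(t,y)$ in $A_p$ satisfies $|\dot t|\le\kappa|\dot y|$.

**Lemma 8 (porosity)** *Let $(A_p)$ be controlled.*

(i) *There is $c\in(0,1)$ such that, for every $p$, each segment $[a,a+r]\times\{0\}$ contains a point at distance at least $cr$ from $A_p$.*

(ii) *The measure of $\{t\in[0,1]:\operatorname{dist}((t,0),A_p)\le\varepsilon\}$ tends to $0$ with $\varepsilon$, uniformly in $p$.*

**Proof.** If (i) fails, Lemma 6 applies to the family

$$A_{\varepsilon,(p,a,r)}=\Big\{\Big(\frac{t-a}{r},\frac{y}{\varepsilon r}\Big):(t,y)\in A_p,\ |y|\le\varepsilon r\Big\}.$$

For arbitrarily small $\varepsilon$, some $A_p$ then contains a curve $\tau\mapsto(a+r\tau,\varepsilon r\varphi(\tau))$ with $|\dot\varphi|\le C$. This gives $1\le\kappa C\varepsilon$, a contradiction.

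For (ii), take an integer $b>2/c$. If an interval of length $r\ge2\varepsilon/c$ is cut into $b$ equal parts, then by (i) one part misses the set in question. By iteration, its measure is at most $(1-1/b)^j$ whenever $\varepsilon\le cb^{-j}/2$. $\square$

Porosity alone gives a covering exponent below $1$. To make the exponent arbitrarily small, we adapt the difference-quotient argument of Fornasiero–Hieronymi–Miller [12].

**Lemma 9 (covering lemma)** *Let $(A_p)$ be controlled and put*

$$V(p,\eta)=\{t\in[-1,1]:(t,y)\in A_p\text{ for some }y\text{ with }|y|\le\eta\}.$$

*For each $\alpha>0$ there is $C$ such that $\mathcal N(V(p,\eta),\eta)\le C(1+\eta^{-\alpha})$ for all $p$ and all $\eta>0$. If $\mathcal R$ is o-minimal, one may take $\alpha=0$.*

**Proof.** By Lemma 8(i), an interval in $V(p,\eta)$ has length at most $\eta/c$. In the o-minimal case, the number of components of $V(p,\eta)$ is uniformly bounded, which proves the last assertion.

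In general, fix an integer $k\ge2$ with $1/k\le\alpha$. We define a $D_\Sigma$ family $A'$ with parameters $(p,\theta,r,\varepsilon)$, where $\theta\in[0,1]^{k-1}$ and $r,\varepsilon>0$. Take any points $(t_j,y_j),(\bar t_j,\bar y_j)\in A_p$, $1\le j\le k$, such that the differences $d_j=t_j-\bar t_j$ satisfy

$$|d_k|\ge\max\{r,|d_1|,\dots,|d_{k-1}|\}.$$

The fiber of $A'$ consists of all the resulting pairs $(w,Y)$, where

$$w=-\sum_{j<k}\theta_j\frac{d_j}{d_k},\qquad Y=\Big(\frac{y_j}r,\frac{\bar y_j}r,\varepsilon t_j,\varepsilon\bar t_j\Big)_{1\le j\le k}.$$

A $C^1$ curve in this fiber determines $2k$ curves of class $C^1$ in $A_p$. Hence $|\dot d_j|\le2\kappa r|\dot Y|$, and

$$|\dot w|\le\sum_{j<k}\frac{|\dot d_j|+|\dot d_k|}{|d_k|}\le4k\kappa|\dot Y|.$$

Thus $A'$ is controlled. By Lemma 8(ii), we can fix $\varepsilon\in(0,1)$ so that every fiber $A'_{p'}$ satisfies

$$\operatorname{meas}\{w\in[0,1]:\operatorname{dist}((w,0),A'_{p'})\le5k\varepsilon\}<1/k.\tag{3}$$

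Put $r=\eta/\varepsilon$. Let $S$ be a maximal subset of $V(p,\eta)$ with mutual distances at least $r$, and let $M$ be its cardinality. Suppose that $M^k>1+2k/\eta$.

For each $\theta\in[0,1]^k$, the $M^k$ numbers $\langle\theta,t\rangle$, $t\in S^k$, lie in $[-k,k]$. So there are distinct $t,\bar t\in S^k$ whose difference $d$ satisfies $|\langle\theta,d\rangle|\le\eta$. Choose $i$ with $|d_i|$ maximal. Then $|d_i|\ge r$ and

$$\Big|\theta_i+\sum_{j\ne i}\theta_j\frac{d_j}{d_i}\Big|\le\varepsilon.$$

Choose corresponding $y_j,\bar y_j$ of norm at most $\eta$. Each of the $4k$ blocks of $Y$ then has norm at most $\varepsilon$. Writing $\theta^{(i)}$ for $\theta$ with its $i$th entry deleted, we obtain

$$\operatorname{dist}\big((\theta_i,0),A'_{(p,\theta^{(i)},r,\varepsilon)}\big)\le5k\varepsilon.\tag{4}$$

For fixed $i$, condition (4) defines a closed subset of $[0,1]^k$, because the quotients $d_j/d_i$ are bounded by $1$. By (3) and Fubini's theorem, this subset has measure less than $1/k$. Yet these $k$ subsets cover $[0,1]^k$, a contradiction.

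Therefore $\mathcal N(V(p,\eta),\eta)\le\lceil1/\varepsilon\rceil(1+2k/\eta)^{1/k}$. $\square$

We also need to differentiate the definable layers along curves. For o-minimal structures the next lemma is known [5, 7]. Here we deduce it from porosity.

**Lemma 10 (differentiation along curves)** *Let $G$ be a definable Lipschitz map on an open set, and $x(\cdot)$ a locally Lipschitz curve in that set. For almost every $\tau$,*

$$(G\circ x)'(\tau)=J\dot x(\tau)\quad\text{for all }J\in\partial^\circ G(x(\tau)).$$

**Proof.** Working row by row, we may assume that $G$ is real-valued. Let $\Omega$ be the largest open set on which $G$ is $C^1$. Its complement in the domain is null, by Lemma 5 and Theorem 4(i). By [6, Theorem 2.5.1], $\partial^\circ G(z)$ is the convex hull of the limits of $\nabla G(z_i)$ with $z_i\in\Omega$, $z_i\to z$. It suffices to treat such limits.

Put $\gamma=(x,G\circ x)$. For each open ball $B$ with rational center and radius, set

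$$W_B=\{(z,G(z)):z\in\Omega,\ \nabla G(z)\in B\}.$$

For almost every $\tau$, the derivative $\dot\gamma(\tau)=(e,\beta)$ exists and $\tau$ is a density point of every set $\gamma^{-1}(\operatorname{cl}W_B)$ that contains it. Fix such a $\tau$, and suppose that a limit $v$ of gradients at $x(\tau)$ satisfies $\langle v,e\rangle\ne\beta$. Choose $B\ni v$ on which $|\beta-\langle\cdot,e\rangle|$ is bounded away from zero, and consider the $D_\Sigma$ set

$$A=\{(t,y):\gamma(\tau)+t\dot\gamma(\tau)+y\in W_B\}.$$

Write $y=(y_1,y_2)$, with $y_2$ the last coordinate. Along a $C^1$ curve in $A$ we have

$$(\beta-\langle\nabla G,e\rangle)\dot t=\langle\nabla G,\dot y_1\rangle-\dot y_2,$$

so $A$ is controlled.

On the other hand, $\gamma(\tau)\in\operatorname{cl}W_B$. Density and differentiability at $\tau$ show that, as $r\to0$, all points $\gamma(\tau)+t\dot\gamma(\tau)$ with $0\le t\le r$ are within $o(r)$ of $W_B$. Thus all points of $[0,r]\times\{0\}$ are within $o(r)$ of $A$, contrary to Lemma 8(i). $\square$

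**The local model**

Let $F:U\to\mathbb R^m$ be a $C^s$-composite, with $U\subset\mathbb R^n$ open. Fix a point of $U$ and a factorization (2) near it. Choose closed balls $D_j$ in the domains of the $F_j$, centered at this point and its successive images, with $F_j(D_j)\subset D_{j+1}$ for $j<L$. After translating the target and shrinking the balls, we may assume $F_L(D_L)\subset[-1,1]^m$. Let $Q_0\subset\operatorname{int}D_1$ be a cube centered at the chosen point.

Fix $\Lambda\ge1$ that bounds the Lipschitz constant of each $F_j$ near $D_j$. For the smooth layers, we also require $\Lambda$ to bound on $D_j$ the derivatives of all Taylor polynomials of degree $\lfloor s\rfloor$ centered in $D_j$.

A *model* is a tuple $P=(P_1,\dots,P_L)$ such that $P_j=F_j$ for each definable layer, while for each smooth layer $P_j$ is a polynomial map of degree at most $\lfloor s\rfloor$ with $\|DP_j\|\le\Lambda$ on $D_j$. Models are parametrized by a semialgebraic set of coefficients.

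Let $p=(P,a,r,\eta)$, with $a\in\mathbb R^n$ and $r,\eta>0$. A *configuration* for $p$ is a tuple

$$(\xi,t,u,J)\in[0,1]^n\times[-1,1]^m\times[-1,1]^N\times\mathbb R^{m\times n},$$

where $u$ consists of vector blocks $u_j^\ell$ ($0\le j\le L$, $0\le\ell\le mn$), subject to two conditions.

- For each $\ell$, the points
$$x_1^\ell=a+r\xi+\eta u_0^\ell,\qquad x_{j+1}^\ell=P_j(x_j^\ell)+\eta u_j^\ell\tag{5}$$
satisfy $x_j^\ell\in D_j$ for $j\le L$, and $x_{L+1}^\ell=t$.
- There are convex weights $\theta_\ell$ and matrices $J_j^\ell\in\partial^\circ P_j(x_j^\ell)$ with
$$\Big\|J-\sum_\ell\theta_\ell J_L^\ell\cdots J_1^\ell\Big\|\le\eta/r.\tag{6}$$

For a definable layer, the graph of $\partial^\circ F_j$ over $D_j$ is compact and definable. The smooth layers have been replaced by polynomials. Hence the configurations form a $D_\Sigma$ family in $p$.

**Lemma 11 (properties of configurations)** *The following hold, with $C$ independent of $p$.*

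(i) *Let $(\xi,t,u,J)(\tau)$ be configurations for $p$, with $\xi$ and $u$ of class $C^1$ and no regularity assumed of $J$. Then $t$ is locally Lipschitz and, almost everywhere,*

$$|\dot t-rJ\dot\xi|\le C\eta(|\dot\xi|+|\dot u|).\tag{7}$$

(ii) *Two configurations for $p$ with the same $\xi$ satisfy $|t-\bar t|\le C\eta$.*

(iii) *There are $r_0>0$ and a positive nondecreasing function $\omega$ on $(0,r_0]$, tending to $0$ at $0$ if $s$ is an integer, with the following property. Each cube $Q=a+[0,r]^n\subset Q_0$ with $r\le r_0$ has a model $P$ such that, whenever*

$$0\le\delta\le r,\qquad\eta\ge\omega(r)r^s+\Lambda^L\delta,\qquad x=a+r\xi\in Q,\qquad J\in\partial_\delta F(x),$$

*some $(\xi,F(x),u,J)$ is a configuration for $(P,a,r,\eta)$.*

**Proof.** Each $P_j$ is $\Lambda$-Lipschitz on $D_j$. Together with (5), this proves (ii) and shows that the curves $x_j^\ell$ in (i) are locally Lipschitz.

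Apply Lemma 10 to each $P_j$. Outside a single null set of parameters, for every $\ell$ and every choice of the $J_j^\ell$,

$$\dot t=rJ_L^\ell\cdots J_1^\ell\dot\xi+\eta\sum_{j=0}^LJ_L^\ell\cdots J_{j+1}^\ell\dot u_j^\ell,$$

where an empty product is the identity. Averaging with the weights $\theta_\ell$ and using (6) gives (7).

For (iii), take $r_0<\operatorname{dist}(Q_0,\partial D_1)$. Let $a_1=a$ and $a_{j+1}=F_j(a_j)$. For each smooth layer, let $P_j$ be its Taylor polynomial at $a_j$.

By Proposition 3 and Carathéodory's theorem, $J$ is a convex combination of $mn+1$ products of Clarke Jacobians of the layers. These are taken along orbits $x_{j+1}^\ell=F_j(x_j^\ell)$, $j<L$, with $|x_1^\ell-x|\le\delta$. In particular $|x_j^\ell-a_j|\le\Lambda^L(\sqrt n+1)r$.

Taylor's formula provides a function $\omega$ as in the statement, independent of $Q$, such that $|F_j-P_j|\le\omega(r)r^s$ at these points, and such that replacing the smooth factors $DF_j$ by $DP_j$ changes each product by at most $\omega(r)r^{s-1}$. This gives (6). Finally, set $x_{L+1}^\ell=F(x)$ and define $u$ by (5). Since $|F(x)-F(x_1^\ell)|\le\Lambda^L\delta$, each block of $u$ has norm at most $1$. $\square$

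**Theorem 12 (near-critical values)** *Let $F:U\to\mathbb R^m$ be a $C^s$-composite, $K\subset U$ compact and $\alpha>0$. There are $C,\delta_0>0$ such that, for all $E\subset K$, $\lambda\in[0,\infty)^m$ and $0<\delta\le\delta_0$,*

$$\mathcal N\big(F(E\cap Z(\lambda,\delta)),\delta\big)\le C\,\delta^{-\alpha}\,\mathcal N(E,\delta^{1/s})\prod_{i=1}^m\big(1+\lambda_i\delta^{1/s-1}\big).\tag{8}$$

*If $\mathcal R$ is o-minimal, one may take $\alpha=0$.*

**Proof.** By compactness we may assume $K=Q_0$.

We first observe that the rows $J^1,\dots,J^m$ of any matrix $J$ can be ordered so that

$$|J^ih|\le C_m\Big(\sum_{j<i}|J^jh|+\sigma_i(J)|h|\Big)\quad\text{for all }i\text{ and }h\in\mathbb R^n,\tag{9}$$

with $C_m$ depending only on $m$. Indeed, choose at each step a row farthest from the span of the preceding ones. Gram–Schmidt orthogonalization gives $J=TW$, where $T$ is unit lower triangular with entries bounded by $1$, and the rows $W^i$ are orthogonal with nonincreasing lengths. The matrix $T^{-1}$ is unit lower triangular, with norm bounded in terms of $m$. Moreover $|W^i|=\sigma_i(W)\le\|T^{-1}\|\sigma_i(J)$. The $i$th row of the identity $W=T^{-1}J$ now yields (9).

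Next we show that, for $p=(P,a,r,\eta)$ with $\eta\le1$, the values $t$ of the configurations satisfying $\sigma_i(J)\le\lambda_i$ for all $i$ can be covered by

$$C\eta^{-\alpha}\prod_{i=1}^m(1+\lambda_ir/\eta)\tag{10}$$

balls of radius $\eta$. There are only $m!$ orderings of the rows. After permuting coordinates, it therefore suffices to treat the configurations that satisfy (9) with $\lambda_i$ in place of $\sigma_i(J)$. This is a semialgebraic condition on $(J,\lambda)$.

Fix $i$. For parameters $(p,\lambda,z)$ with $z\in\mathbb R^{i-1}$, form the set of pairs $(t_i,y)$ arising from these configurations, where

$$y=\big(t_1-z_1,\dots,t_{i-1}-z_{i-1},\ (\eta+\lambda_ir)\xi,\ \eta u\big).$$

This is a $D_\Sigma$ family. Along a $C^1$ curve in a fiber, $\xi$ and $u$ are $C^1$. By (7) and (9),

$$|\dot t_i|\le C\Big(\sum_{j<i}|\dot t_j|+(\eta+\lambda_ir)|\dot\xi|+\eta|\dot u|\Big)\le C|\dot y|$$

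almost everywhere, and hence everywhere by continuity. So the family is controlled.

If $|t_j-z_j|\le\eta$ for all $j<i$, then $|y|\le C(\eta+\lambda_ir)$. Apply Lemma 9 at this scale, with exponent $\alpha/m$, and subdivide the resulting intervals. The possible values of $t_i$ are covered by $C\eta^{-\alpha/m}(1+\lambda_ir/\eta)$ intervals of radius $\eta$. Doing this successively for $i=1,\dots,m$ proves (10). In the o-minimal case the argument works with $\alpha=0$.

Finally, for small $\delta$ put $r=\delta^{1/s}\ge\delta$ and $\eta=(\omega(r_0)+\Lambda^L)\delta$. Cover $E$ by at most $C\mathcal N(E,r)$ cubes of side $r$ contained in $Q_0$. On each cube, Lemma 11(iii) allows us to apply (10). Summing over the cubes gives (8). $\square$

The factor $\delta^{-\alpha}$ prevents us from deducing $\mathcal H^q(F(Z_\nu))=0$ directly. The next lemma removes it on a fixed proportion of each cube.

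Fix a matrix $J_0$ of rank $\nu<n$. Choose a coordinate projection $\pi:\mathbb R^m\to\mathbb R^\nu$ and a linear map $R:\mathbb R^n\to\mathbb R^{n-\nu}$ such that $M=(\pi J_0,R)$ is invertible. Put

$$\beta=\frac1{4\|M^{-1}\|},\qquad\mathcal J=\{J:\operatorname{rank}J=\nu,\ \|J-J_0\|\le\beta\}.$$

For $J\in\mathcal J$, the map $(\pi J,R)$ has a uniformly bounded inverse, and $\ker\pi J=\ker J$. Consequently

$$|Jh|\le C|\pi Jh|\qquad(J\in\mathcal J,\ h\in\mathbb R^n).\tag{11}$$

When $\nu=0$, this means simply $\pi=0$ and $\mathcal J=\{0\}$.

**Lemma 13 (flat subcube)** *There is an integer $b\ge2$ with the following property. Let $p=(P,a,r,\eta)$ satisfy $\eta\le r/b$, and divide $[0,1]^n$ into $b^n$ equal cubes. Then for one of these cubes, any two configurations with $\xi,\bar\xi$ in that cube and $J,\bar J\in\mathcal J$ satisfy*

$$|t-\bar t|\le b\,(|\pi t-\pi\bar t|+\eta).\tag{12}$$

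**Proof.** Suppose that no $b$ works. Let $A_{\varepsilon,p}$ be empty if $\eta>\varepsilon r$. Otherwise, let it consist of the triples $(\xi,t,u)$ for which there are configurations $(\xi,t,u,J)$ and $(\bar\xi,\bar t,\bar u,\bar J)$ with $J,\bar J\in\mathcal J$ and

$$|\xi-\bar\xi|\le\varepsilon,\qquad|t-\bar t|\ge\varepsilon^{-1}(|\pi t-\pi\bar t|+\eta).\tag{13}$$

This is a $D_\Sigma$ family. The failure of the statement for an integer $b>\sqrt n/\varepsilon$ gives the hypothesis of Lemma 6. We obtain a fixed cube $Q$ and, for arbitrarily small $\varepsilon$, a $C^1$ section $\xi\mapsto(t(\xi),u(\xi))$ of some $A_{\varepsilon,p}$ over $Q$, with $\|Du\|\le C$. All constants below are independent of $\varepsilon$.

Apply (7) along segments in $Q$, and use (11) and the continuity of $Dt$. At interior points of $Q$ this gives

$$|Dt\,h|\le C(|\pi Dt\,h|+\eta|h|),\qquad\|r^{-1}\pi Dt-\pi J_0\|\le\beta+C\varepsilon.\tag{14}$$

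For small $\varepsilon$, the map $\Psi(\xi)=M^{-1}(\pi t(\xi)/r,R\xi)$ therefore satisfies $\|D\Psi-I\|\le1/2$. Let $\xi_0$ be the center of $Q$ and $\rho$ its inradius. Then $\Psi$ is a diffeomorphism from the open ball of radius $\rho$ about $\xi_0$ onto a set containing the open ball of radius $\rho/2$ about $\Psi(\xi_0)$. Moreover $\|D\Psi^{-1}\|\le2$.

Let $(\bar\xi,\bar t,\bar u,\bar J)$ be a second configuration associated by (13) with the point of the section over $\xi_0$. For $\varepsilon<\rho/3$, pull back by $\Psi$ the segment from $\Psi(\xi_0)$ to $\Psi(\bar\xi)$. This gives a curve from $\xi_0$ to $\bar\xi$, of length at most $3\varepsilon$, along which $\pi t$ is an affine function of the parameter. Integrating the first inequality of (14) yields

$$|t(\bar\xi)-t(\xi_0)|\le C(|\pi t(\bar\xi)-\pi t(\xi_0)|+\eta).$$

By Lemma 11(ii), $|t(\bar\xi)-\bar t|\le C\eta$. Hence

$$|\bar t-t(\xi_0)|\le C(|\pi\bar t-\pi t(\xi_0)|+\eta),$$

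which contradicts (13) for small $\varepsilon$. $\square$

**Theorem 14 (main result)** *Let $\mathcal R$ be an expansion of the real field that does not define $\mathbb Z$. Let $s\ge1$, let $U\subset\mathbb R^n$ be open, and let $F:U\to\mathbb R^m$ be a $C^s$-composite. For an integer $0\le\nu<\min\{m,n\}$, put $q=\nu+(n-\nu)/s$.*

(i) *For every compact $K\subset U$,*
$$\overline{\dim}_MF(Z_\nu\cap K)\le q.$$
*If $\mathcal R$ is o-minimal, then $\mathcal N(F(Z_\nu\cap K),\delta)=O(\delta^{-q})$ as $\delta\to0$.*

(ii) *The set $F(Z_\nu)$ has $\sigma$-finite $\mathcal H^q$ measure. If $s$ is an integer, then*
$$\mathcal H^q(F(Z_\nu))=0.$$

**Proof.** In Theorem 12, take $\lambda_1=\dots=\lambda_\nu$ to be a bound for $\partial^\circ F$ on $K$, and take the other $\lambda_i$ to be zero. For $E\subset K$ we obtain

$$\overline{\dim}_MF(Z_\nu\cap E)\le\nu+\frac{\overline{\dim}_ME-\nu}{s}.\tag{15}$$

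This gives the first assertion of (i). The second follows from (8) with $\alpha=0$.

For (ii), note that $q$ is nondecreasing in $\nu$. It therefore suffices to treat, for each $\nu$, the points where $\partial^\circ F$ contains a matrix of rank exactly $\nu$. Countably many sets $\mathcal J$ cover these matrices, and countably many cubes $Q_0$ cover $U$. So we may restrict attention to

$$Z=\{x\in Q_0:\partial^\circ F(x)\cap\mathcal J\ne\emptyset\}.$$

Let $b$ be given by Lemma 13. For a cube $Q\subset Q_0$ of side $r$, put $\eta=\omega(r)r^s$. Then $\eta/r\to0$ as $r\to0$, also when $s=1$. For small $r$, apply Lemma 11(iii) with $\delta=0$, and then Lemma 13. One of the $b^n$ equal subcubes of $Q$, say $Q'$, has the property that any two points of $F(Z\cap Q')$ satisfy (12).

The set $\pi F(Q')\subset\mathbb R^\nu$ has diameter at most $Cr$, so it is covered by $C(r/\eta)^\nu$ sets of diameter at most $\eta$. By (12), $F(Z\cap Q')$ is covered by the same number of sets of diameter at most $2b\eta\le2r$. The sum of the $q$th powers of these diameters is at most

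$$Cr^\nu\eta^{q-\nu}=C\omega(r)^{q-\nu}r^n=Cb^n\omega(r)^{q-\nu}\operatorname{vol}(Q').\tag{16}$$

Now divide $Q_0$ into equal cubes of small side $r_1$. In each of them select a subcube $Q'$ as above. Repeat the procedure in each of the other $b^n-1$ subcubes, and continue indefinitely. The selected cubes have disjoint interiors.

Let $E$ be the set of points of $Q_0$ that lie in no selected cube. For every $j$, it is covered by $O((b^n-1)^j)$ cubes of side $b^{-j}r_1$. Thus

$$\overline{\dim}_ME\le\frac{\log(b^n-1)}{\log b}<n.$$

By (15), $F(Z\cap E)$ has dimension less than $q$, so it is $\mathcal H^q$-null. Summing (16) over the selected cubes gives

$$\mathcal H^q_{2r_1}(F(Z))\le C\omega(r_1)^{q-\nu}\operatorname{vol}(Q_0),$$

where $\mathcal H^q_{2r_1}$ is computed with covers by sets of diameter at most $2r_1$, and $C$ is independent of $r_1$.

Let $r_1\to0$. Since $\omega$ is bounded, $\mathcal H^q(F(Z))$ is finite. If $s$ is an integer, then $\omega(r_1)\to0$, and the measure is zero because $q>\nu$. $\square$

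**Corollary 15 (Sard theorem for composite maps)** *Assume that $\mathcal R$ does not define $\mathbb Z$, and let $U\subset\mathbb R^n$ be open.*

(i) *If $m\le n$ and $F:U\to\mathbb R^m$ is a $C^{n-m+1}$-composite, then its set $F(Z_{m-1})$ of Clarke critical values is Lebesgue null.*

(ii) *A real-valued $C^n$-composite on $U$ is constant on each connected component of its Clarke critical set.*

**Proof.** For (i), take $\nu=m-1$ and $s=n-m+1$, so that $q=m$. For (ii), the image of a component is a connected null subset of $\mathbb R$, hence a point. $\square$

**Remark 2 (earlier theorems)** By Remark 1(b), Corollary 15(ii) contains [3, Theorem 7].

Next let $f$ be a continuous selection of finitely many real $C^n$ functions $f_i$. At a Clarke critical point $x$ one has $0\in\operatorname{co}\{\nabla f_i(x):i\in I\}$, where $I=\{i:f_i(x)=f(x)\}$; see [1, Proposition 4]. Thus $f(x)$ is a Clarke critical value of the $C^n$-composite $\max_{i\in I}f_i$. There are finitely many sets $I$, so Corollary 15(i) recovers the Morse–Sard theorem for such selections.

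**Remark 3 (the exponents)** For integer $s$, the exponent $q$ cannot in general be lowered even for smooth maps [10, 3.4.4]. For $n\ge2$, Whitney's examples [24] show that $C^n$ cannot be replaced by $C^{n-1}$ in Corollary 15(ii). For smooth maps and noninteger $s$, Moreira [19] proves that the $\mathcal H^q$ measure vanishes. For composites with noninteger $s$, we have proved only $\sigma$-finiteness.

## 4 Two examples showing the role of the hypotheses

**A structure that defines the integers**

Consider the closed set

$$\Gamma=(\mathbb R\times\{0\})\cup\{(j2^{-k},2^{-k}):j\in\mathbb Z,\ k\in\mathbb N\}$$

and the Lipschitz function

$$f(x,y)=x-\operatorname{dist}((x,y),\Gamma).$$

**Fact 1.** The function $f$ is definable in every expansion of the real field that defines $\mathbb Z$.

**Fact 2.** Every point of $\mathbb R\times\{0\}$ is Clarke critical for $f$, and $f(x,0)=x$.

**Proof.** Fact 1 holds because $(\mathbb R,+,\cdot,\mathbb Z)$ defines every closed set; see [15, Section 1].

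For Fact 2, put $h=2^{-k}$. Near $(jh+h/8,h)$, the unique nearest point of $\Gamma$ is $(jh,h)$. The distance function therefore has gradient $(1,0)$ at $(jh+h/8,h)$, and $\nabla f$ vanishes there. These points accumulate at every point of the horizontal axis, which is thus Clarke critical. The formula for $f(x,0)$ holds because the axis lies in $\Gamma$. $\square$

Consequently, the conclusions of Theorem 14 hold for an expansion of the real field if and only if it does not define $\mathbb Z$.

**A tame layer that is not Lipschitz**

Fix an integer $s\ge4$ and set

$$g(x)=x^2\sin^2(1/x),\quad g(0)=0,\qquad h=g^{s+1},\qquad G(y)=|y|^{1/(s+1)}.$$

**Fact 3.** The function $h$ is $C^s$, the function $G$ is continuous and semialgebraic, and $g=G\circ h$ is locally Lipschitz. Nevertheless, the critical values of $g$ on $[0,1]$ have upper Minkowski dimension at least $1/3$, which exceeds $1/s$.

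**Proof.** Near $0$ we have $h^{(j)}(x)=O(|x|^{2s+2-2j})$ for $j\le s$, and $g'$ is bounded. This gives the regularity assertions.

Let $c_k$ be the maximum of $g$ on $[1/((k+1)\pi),1/(k\pi)]$, for $k\ge1$. It is attained in the interior, so it is a critical value, and

$$\frac1{(k+\frac12)^2\pi^2}\le c_k\le\frac1{k^2\pi^2}.$$

Hence $c_k-c_{k+1}\ge ck^{-3}$ for some $c>0$. The values $c_1,\dots,c_k$ are therefore $ck^{-3}$-separated, which gives the dimension bound. $\square$

Thus Theorem 14(i) fails if Lipschitz continuity is required only of the composition and not of its definable layers.
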